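# Sharing one constant can make the temporal deontic justification logic JTO undecidable, even when every axiom is justified

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the decision problem for Ghari's logic $\mathsf{JTO}$ of time and of epistemic and normative reasons. We consider axiomatically appropriate constant specifications in which finitely many constants justify the normative application scheme or the no-conflicts scheme, and every other constant in use is an efficient name for a single formula. If the two schemes share no constant, then validity in F-interpreted systems is PSPACE-complete. If they share a constant for some agent, then validity and provability are undecidable, already for negated conjunctions of obligations. Justifying two more tautologies for each agent, so that the consistency axiom becomes derivable, restores PSPACE-completeness. Further, in the shared case it is undecidable whether a given finite addition of justified tautologies makes the consistency axiom derivable.

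## 1 Introduction

Justification logics, which began with Artemov's Logic of Proofs $\mathsf{LP}$ [1], replace a modal operator by terms that name reasons. In their deontic versions [3, 4], the formula $[t]^{\mathcal O}_j\varphi$ says that $t$ is a reason why $\varphi$ is obligatory for agent $j$. Ghari [5] combined such assertions with epistemic justifications and linear temporal logic in the logic $\mathsf{JTO}$, and applied it to the Protagoras paradox. Its axiom (no conflicts) forbids one reason to support both $\varphi$ and $\neg\varphi$, but lets different reasons disagree. The stronger principle (consistency), $\neg[t]^{\mathcal O}_j\bot$, excludes such disagreement and is deliberately left out.

The completeness proof in [5] uses models with finitely many states, so one may hope to improve it to a decision procedure. Related logics encourage this hope. The logics $\mathsf J$, $\mathsf{JT}$, $\mathsf{J4}$ and $\mathsf{LP}$ are decidable for decidable schematic constant specifications. So are $\mathsf{JD}$ and $\mathsf{JD4}$, which contain (consistency), if the specification is also axiomatically appropriate, that is, justifies every axiom (see [2, 7, 9, 11] and [15, Corollary 13]). The closest negative result is due to Kuznets [8, 9], who made $\mathsf{LP}$ undecidable by coding computations into a decidable constant specification. We know of no published treatment of the decision problem for $\mathsf{JTO}$.

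This paper shows that (no conflicts) is itself a source of undecidability, and that justifying every axiom does not remove it. Faroldi, Ghari, Lehmann and Studer [3, Remark 24] pointed out that, in the absence of a sum operation, conflicting obligations are compatible with axiomatic appropriateness. We work with simple specifications of this kind. Finitely many constants justify all instances of (application-$\mathcal O$) or of (no conflicts), and the rest is justified by private constants, one for each formula. For these specifications we prove a dichotomy. Validity in F-interpreted systems is undecidable if the two schemes share a constant for some agent, and it is PSPACE-complete otherwise.

No computation is coded into these specifications. In both cases one can decide in polynomial space whether a given term is a reason for a given formula. Moreover, a finite addition that makes (consistency) derivable brings the undecidable case back to PSPACE. What is hard is to decide whether two formulas have a *common* reason. This resembles inhabitation for intersection types, where one term must have several types. Like Urzyczyn [16] in that setting, we simulate a queue, although our simulation is different.

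Ghari shows that (consistency) is not valid when the constant specification has no normative part [5, Section 6]. We extend this to the specifications in our dichotomy. We also show that, once finite additions are allowed, no decidable condition on the specification is both necessary and sufficient for it.

Sections 2 and 3 recall the logic and its semantics. Section 4 proves the lower bound, and Section 5 proves the upper bound and the dichotomy. Section 6 treats the principle (consistency).

## 2 Language and axioms

We follow [5]. There are finitely many agents, and countably infinite sets of constants $d$, variables $x$ and atoms $p$. Epistemic terms $t$, normative terms $s$ and formulas are given by

$$t::=d\mid x\mid\ !t\mid t+t\mid t\cdot t,\qquad s::=d\mid x\mid \ddagger s\mid s\cdot s,$$

$$\varphi::=p\mid\bot\mid\varphi\to\varphi\mid\bigcirc\varphi\mid\ominus\varphi\mid\varphi\,\mathcal U\,\varphi\mid\varphi\,\mathcal S\,\varphi\mid[t]_j\varphi\mid[s]^{\mathcal O}_j\varphi .$$

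Here $\ominus$ is the weak previous operator. We put $\neg\varphi:=\varphi\to\bot$, $\top:=\neg\bot$, $\Box\varphi:=\neg(\top\,\mathcal U\,\neg\varphi)$ and $\boxminus\varphi:=\neg(\top\,\mathcal S\,\neg\varphi)$. The other connectives are the usual abbreviations.

Formulas of the last two kinds in the grammar are *assertions*. We write $s{:}_j\varphi$ for $[s]^{\mathcal O}_j\varphi$ and call it a *box* with *term* $s$ and *body* $\varphi$. This prefix binds more tightly than $\to$.

The axioms are:

1. all propositional tautologies
2. $\bigcirc(\varphi\to\psi)\to(\bigcirc\varphi\to\bigcirc\psi)$
3. $\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$
4. $\bigcirc\neg\varphi\leftrightarrow\neg\bigcirc\varphi$
5. $\Box(\varphi\to\bigcirc\varphi)\to(\varphi\to\Box\varphi)$
6. $\varphi\,\mathcal U\,\psi\to\top\,\mathcal U\,\psi$
7. $\varphi\,\mathcal U\,\psi\leftrightarrow\psi\vee(\varphi\wedge\bigcirc(\varphi\,\mathcal U\,\psi))$
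8. $\boxminus(\varphi\to\psi)\to(\boxminus\varphi\to\boxminus\psi)$
9. $\ominus(\varphi\to\psi)\to(\ominus\varphi\to\ominus\psi)$
10. $\neg{\ominus}\neg\varphi\to\ominus\varphi$
11. $\top\,\mathcal S\,{\ominus}\bot$
12. $\boxminus(\varphi\to\ominus\varphi)\to(\varphi\to\boxminus\varphi)$
13. $\varphi\,\mathcal S\,\psi\to\top\,\mathcal S\,\psi$
14. $\varphi\,\mathcal S\,\psi\leftrightarrow\psi\vee(\varphi\wedge\neg{\ominus}\neg(\varphi\,\mathcal S\,\psi))$
15. $\varphi\to\bigcirc\neg{\ominus}\neg\varphi$
16. $\varphi\to{\ominus}{\bigcirc}\varphi$
17. $[t]_j(\varphi\to\psi)\to([s]_j\varphi\to[t\cdot s]_j\psi)$
18. $[t]_j\varphi\to[t+s]_j\varphi$ and $[s]_j\varphi\to[t+s]_j\varphi$
19. $[t]_j\varphi\to\varphi$
20. $[t]_j\varphi\to[!t]_j[t]_j\varphi$
21. $t{:}_j(\varphi\to\psi)\to(s{:}_j\varphi\to(t\cdot s){:}_j\psi)$, called (application-$\mathcal O$)
22. $t{:}_j\varphi\to(t{:}_j\neg\varphi\to\bot)$, called (no conflicts)
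23. $(\ddagger t){:}_j(t{:}_j\varphi\to\varphi)$, called (obligated factivity)

A *constant specification* $\mathsf{CS}$ is a set of axiom instances, each preceded by a nonempty string of justification prefixes with constant terms. The prefixes in a string are all epistemic or all normative, and $\mathsf{CS}$ is closed under deleting the first of two or more prefixes. The logic $\mathsf{JTO}_{\mathsf{CS}}$ has these axioms, the members of $\mathsf{CS}$, modus ponens, and necessitation for $\bigcirc,\ominus,\Box,\boxminus$.

**Bases and their completions.** Reserve a distinct constant $k_\varphi$ for each formula $\varphi$, leaving infinitely many constants unreserved. We require that reserved constants can be recognized, and $\varphi$ recovered from $k_\varphi$, in polynomial time. For example, the index of $k_\varphi$ may be an odd number whose binary notation encodes $\varphi$.

**Definition 2.1.** For an unreserved constant $d$, the *blocks* $\mathrm{App}_j(d)$ and $\mathrm{Noc}_j(d)$ consist of all $d{:}_jA$ where $A$ is an instance, for agent $j$, of axiom 21 or of axiom 22, respectively.

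A *base* $\mathsf B$ is the union of finitely many blocks and a finite set of boxes $d{:}_jA$, with $d$ unreserved and $A$ an axiom instance. It is *plain* if the finite set is empty. It is *shared* if it includes $\mathrm{App}_j(d)\cup\mathrm{Noc}_j(d)$ for some $d$ and $j$, and *separated* otherwise.

The *completion* $\mathsf B^*$ is the least superset of $\mathsf B$ that contains, for each agent $j$:

- $k_\varphi{:}_j\varphi$, whenever $\varphi$ is an axiom instance or a normative member of $\mathsf B^*$;
- $[k_\varphi]_j\varphi$, whenever $\varphi$ is an axiom instance or an epistemic member of $\mathsf B^*$.

Thus $\mathsf B^*$ is an axiomatically appropriate constant specification, and membership in it is decidable in polynomial space.

## 3 Semantics

In this section we recall F-interpreted systems and describe when a finite set of obligations is satisfiable.

A set $Y$ of assertions *generates* the members of the least set that includes $Y$, $\mathsf{CS}$ and the instances of axiom 23, and is closed under axioms 17, 18, 20 and 21 read as rules.

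**Definition 3.1.** An *F-interpreted system* has a set $S$ of states, a nonempty set of runs $r:\mathbb N\to S$, and a valuation of the atoms at states. For each agent it has a reflexive and transitive relation $R_j$, and a relation $R^{\mathcal O}_j$ such that $wR^{\mathcal O}_jv$ implies $vR^{\mathcal O}_jv$. Each state $w$ carries a set $\mathcal E(w)$ of assertions such that:

- $\mathcal E(w)$ contains everything that it generates;
- $\mathcal E(w)$ never contains both $t{:}_j\varphi$ and $t{:}_j\neg\varphi$;
- if $[t]_j\varphi\in\mathcal E(w)$ and $wR_jv$, then $[t]_j\varphi\in\mathcal E(v)$.

Formulas are evaluated at points $(r,n)$, with the usual Boolean and temporal clauses. The assertion $[t]_j\varphi$ holds at $(r,n)$ if it belongs to $\mathcal E(r(n))$ and $\varphi$ holds at all $(r',n')$ with $r(n)R_jr'(n')$. The clause for $t{:}_j\varphi$ is the same with $R^{\mathcal O}_j$. A formula is *valid* if it holds at all points of all such systems.

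The set $\mathcal E(w)$ collects the evidence functions of [5]. We have included closure under sum, which is missing from the list printed there but is needed for axiom 18. We use the soundness of $\mathsf{JTO}_{\mathsf{CS}}$ [5, Section 5], and never its completeness.

**Conflicts.** Fix an agent $i$ and write $t{:}\varphi$ for $t{:}_i\varphi$. An *obligation set* is a finite set $\Gamma$ of such boxes. Put

$$E_\Gamma(T):=\{\varphi\mid\Gamma\text{ generates }T{:}\varphi\}.$$

If $\varphi\in E_\Gamma(T)$, we call $T$ a *reason* for $\varphi$. We write $\varphi\sim_\Gamma\psi$ if $\varphi$ and $\psi$ have a common reason. The set $\Gamma$ has a *conflict* if $\varphi\sim_\Gamma\neg\varphi$ for some $\varphi$.

**Lemma 3.2.** *Let $\mathsf{CS}$ be arbitrary. The empty set has no conflict. If $\Gamma$ has a conflict, then $\neg\bigwedge\Gamma$ is provable. Otherwise $\Gamma$ is satisfiable in a system with one state.*

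*Proof.* Erasing all justification prefixes turns every axiom instance into a valid formula of linear temporal logic. By induction on $T$, it does the same to every member of $E_\emptyset(T)$. So the empty set has no conflict, for any agent.

Every assertion generated by $\Gamma$ is derivable from $\Gamma$, so the second claim follows from axiom 22.

For the third claim take one state $w$, the constant run, $R_j=\{(w,w)\}$ and $R^{\mathcal O}_j=\emptyset$. Let $\mathcal E(w)$ be the set generated by $\Gamma$. ∎

Call a relation $\sim$ on formulas *closed* if it is symmetric and

$$(\alpha\to\beta)\sim(\alpha'\to\beta')\ \text{ and }\ \alpha\sim\alpha'\quad\text{imply}\quad\beta\sim\beta'.$$

A *head* is a normative term that is not an application. Every normative term has a unique form $h\cdot U_1\cdots U_n$, associated to the left, with $h$ a head.

**Lemma 3.3.** *The relation $\sim_\Gamma$ is closed. If the terms of all members of $\Gamma$ are heads, then $\sim_\Gamma$ is included in every closed relation that includes $E_\Gamma(h)\times E_\Gamma(h)$ for all heads $h$.*

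*Proof.* For the first claim, apply one common reason to the other. The second follows by induction on a common reason. ∎

## 4 Undecidability

In this section we simulate a queue by pairs of formulas with a common reason.

**Queues.** Fix a finite string rewriting system $\Theta$ over an alphabet $\Sigma$, and a word $f$, such that $\{g\mid g\to_\Theta^*f\}$ is $\Sigma^0_1$-complete. Such a system results from applying the construction of Post [13] to a universal machine.

We turn $\Theta$ into a queue by Post's device of rotating words [12]. Let $a,b$ range over $\Sigma\cup\{\#\}$, where $\#$ is a new letter. The *instructions* are the triples $(b,\varepsilon,b)$ and $(b\lambda,\rho,b)$, for all $b$ and all rules $\lambda\to\rho$ of $\Theta$. An instruction $(u,v,a)$ allows the step $uX\Rightarrow vXa$ for every word $X$. Note that $u$ is never empty.

**Lemma 4.1.** *For $g\in\Sigma^*$, we have $g\to^*_\Theta f$ iff $\#g\Rightarrow^*\#f$. Every word reachable from $\#g$ contains $\#$.*

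*Proof.* The first kind of instruction rotates a word. To rewrite $\#g_1\lambda g_2$, write $\#g_1=Yb$. Rotate to $b\lambda g_2Y$, pass to $\rho g_2Yb$, and rotate to $\#g_1\rho g_2$.

Conversely, suppose $b\lambda X$ is a rotation of $\#g'$. Since $\lambda$ does not contain $\#$, we have $Xb=g_2\#g_1$ with $g'=g_1\lambda g_2$. Then $\rho Xb$ is a rotation of $\#g_1\rho g_2$. Hence every reachable word is a rotation of some $\#g'$ with $g\to_\Theta^*g'$. ∎

Choose distinct variables $z$ and $x_a$, and code words injectively by terms:

$$\ulcorner\varepsilon\urcorner:=z,\qquad\ulcorner wa\urcorner:=x_a\cdot(\ulcorner w\urcorner\cdot z).$$

A *context* $C$ is a normative term with one hole. We write $C[w]$ for the result of filling the hole with $\ulcorner w\urcorner$.

**Lemma 4.2.** *If $u\ne\varepsilon$ and $C[u]=\ulcorner w\urcorner$, then $w=uX$ for some $X$, and $C[v]=\ulcorner vX\urcorner$ for every $v$.*

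*Proof.* Use induction on $w$. If $C$ is the hole, then $w=u$. Otherwise $w=w'b$ and $C[u]=x_b\cdot(\ulcorner w'\urcorner\cdot z)$. The term $\ulcorner u\urcorner$ has an application as its right factor, so it is none of $x_b$, $z$ and $\ulcorner w'\urcorner\cdot z$. Thus the hole lies in $\ulcorner w'\urcorner$, and the induction hypothesis applies. ∎

**The simulation.** Choose distinct atoms $p,q,q_a$, and put

$$Q:=p\to q,\qquad Q_a:=p\to q_a,\qquad P:=z{:}p,$$

$$M_a:=x_a{:}(q_a\to\neg Q),\qquad H_a:=M_a\to(\bot\to P).$$

Let $\Pi_g$ be the following finite set of pairs:

- **(P1)** $(\ulcorner u\urcorner{:}Q,\ \ulcorner v\urcorner{:}Q_a)$, for each instruction $(u,v,a)$;
- **(P2)** $(x_b{:}(q\to Q),\ x_b{:}(q_a\to Q_a))$, for all $a,b$;
- **(P3)** $(P,P)$ and $(M_a,M_a)$, for all $a$;
- **(P4)** $(\ulcorner\#g\urcorner{:}\neg Q,\ P)$;
- **(P5)** $(\ulcorner\#f\urcorner{:}\neg Q\to p,\ P\to\neg p)$.

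The pair $(\ulcorner w\urcorner{:}\neg Q,\ P)$ will express that $w$ is reachable. In a step of the simulation, axiom 22 is used in one component to check that two terms are equal. At the same time, axiom 21 is used in the other component to pass the next word on.

**Lemma 4.3.** *Let $\sim$ be a closed relation that includes $\Pi_g$ and relates any two formulas among the $H_a$ and the instances of axioms 21 and 22 for agent $i$. If $g\to_\Theta^*f$, then $p\sim\neg p$.*

*Proof.* For each instruction $(u,v,a)$ and each word $X$ we claim that

$$\ulcorner uX\urcorner{:}Q\ \sim\ \ulcorner vX\urcorner{:}Q_a.\tag{1}$$

For $X=\varepsilon$ this is (P1). Given (1), apply axiom 21 in both components to (1) and $P\sim P$. This yields $(\ulcorner uX\urcorner\cdot z){:}q\sim(\ulcorner vX\urcorner\cdot z){:}q_a$. Applying axiom 21 in both components to (P2) and this pair yields (1) for $Xb$.

Next we show that $\ulcorner w\urcorner{:}\neg Q\sim P$ whenever $\#g\Rightarrow^*w$. For $w=\#g$ this is (P4). Suppose it holds for $w=uX$, where $(u,v,a)$ is an instruction. The two axiom instances

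$$\ulcorner uX\urcorner{:}Q\to(\ulcorner uX\urcorner{:}\neg Q\to\bot),\qquad \ulcorner vX\urcorner{:}Q_a\to(P\to(\ulcorner vX\urcorner\cdot z){:}q_a)$$

are related. By (1) and the supposition, $\bot\sim(\ulcorner vX\urcorner\cdot z){:}q_a$. Further, $H_a$ is related to the following instance of axiom 21:

$$M_a\to\big((\ulcorner vX\urcorner\cdot z){:}q_a\to\ulcorner vXa\urcorner{:}\neg Q\big).$$

With (P3) we obtain $P\sim\ulcorner vXa\urcorner{:}\neg Q$, and symmetry completes the induction.

Finally, take $w=\#f$ and use (P5). ∎

For the converse we must control every way of combining reasons. This takes care, because $\bot$ acquires a reason during the simulation. If all axioms are justified, then every formula has a reason.

Let $\mathsf N$ consist of the instances of axioms 21–23, for any agent, preceded by zero or more normative prefixes with constant terms. Let $\mathsf N^+$ be $\mathsf N$ together with the formulas $H_a$.

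**Lemma 4.4.** *Suppose that $g\to_\Theta^*f$ fails. Then there is a reflexive closed relation $\approx$ that relates no formula to its negation and that contains:*

- *the pairs $(\varphi,\psi)$ and $(\bot\to\varphi,\bot\to\psi)$, for $(\varphi,\psi)\in\Pi_g$;*
- *all pairs of members of $\mathsf N^+$;*
- *all pairs $(t{:}\varphi\to\varphi,\ t{:}\psi\to\psi)$.*

*Proof.* Call a term *impure* if it contains a constant or $\ddagger$. Call it *good* if it is impure or is the code of a word reachable from $\#g$. By Lemma 4.1, neither $z$ nor $\ulcorner\#f\urcorner$ is good.

Let $\approx$ be the least symmetric relation satisfying the clauses below. In them, $C$ ranges over contexts and $(u,v,a)$ over instructions.

- **(R1)** $\varphi\approx\varphi$.
- **(R2)** $\varphi\approx\psi$, if $\varphi,\psi\in\mathsf N^+$.
- **(R3)** $(t{:}_j\varphi\to\varphi)\approx(t{:}_k\psi\to\psi)$.
- **(R4)** $B\approx B'$, if $A\to B$ and $A'\to B'$ are each an instance of axiom 21 or 22, and $A\approx A'$.
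- **(R5)** $(\bot\to P)\approx B$, if some $M_a\to B$ is an instance of axiom 21 or 22.
- **(R6)** $q\approx q_a$, $\ Q\approx Q_a$ and $(q\to Q)\approx(q_a\to Q_a)$.
- **(R7)** The two formulas of (P5) are related.
- **(R8)** $(\bot\to\varphi)\approx(\bot\to\psi)$, if $\varphi\approx\psi$.
- **(R9)** $\bot\approx(t\cdot s){:}_j\varphi$, provided that $x_a\cdot(t\cdot s)$ is good in case $\varphi=q_a$.
- **(R10)** $t{:}_j\varphi\approx t'{:}_k\psi$, if $t$ and $t'$ are impure, and either $t\neq t'$ or $\varphi\approx\psi$.
- **(R11)** $C[u]{:}Q\approx C[v]{:}Q_a$.
- **(R12)** $C[u]{:}q\approx C[v]{:}q_a$.
- **(R13)** $x_b{:}(q\to Q)\approx x_b{:}(q_a\to Q_a)$.
- **(R14)** $t{:}\neg Q\approx P$, if $t$ is good.

All the required pairs are present. No formula is related to its negation: this is clear for (R1), and no formula in (R2), (R6) or (R9)–(R14) is a negation. In the other clauses both formulas are implications whose antecedents are not implications, so neither is the negation of the other.

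We record three facts.

**(a)** *Related boxes are equal or fall under (R10)–(R14). Under (R11)–(R14) their bodies differ.* Only (R2) needs attention. A box in $\mathsf N$ has a constant or some $\ddagger t$ as its term. If two such boxes have the same term, their bodies are related by (R2) or (R3). So (R10) applies.

**(b)** *Related boxes with the same term have related bodies.* This follows from (a), using (R6) for (R11)–(R13). Clause (R14) cannot apply, because $z$ is not good.

**(c)** *$M_a$ is related only to itself.* Its term is a variable, and its body does not occur in (R11)–(R14).

It remains to show that $\approx$ is closed. Suppose that $(\alpha\to\beta)\approx(\alpha'\to\beta')$ and $\alpha\approx\alpha'$. We prove $\beta\approx\beta'$ by induction on the total length of the two implications. Up to symmetry, they fall under one of (R1)–(R8).

Cases (R1), (R6) and (R8) are immediate, and (R3) follows from (b). Case (R7) cannot occur, by (a), since $\ulcorner\#f\urcorner$ is not good.

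In case (R2), if both implications are instances of axioms 21 or 22, then (R4) applies. Otherwise we may suppose that the first is $H_a$. Then $\alpha'=M_a$ by (c), and (R1) or (R5) applies.

In case (R5), $\alpha=\bot$ and $\alpha'$ is a box, so this pair falls under (R9). Axiom 22 would give $\alpha'$ the term $x_a$, which is not an application. Hence $\alpha'=s{:}q_a$, where $x_a\cdot s$ is good. Then $\beta=P$ and $\beta'=(x_a\cdot s){:}\neg Q$ are related by (R14).

In case (R4) there are two related pairs of boxes, $(A,A')$ and $(\alpha,\alpha')$. If both axioms are instances of 22, then $\beta=\beta'=\bot$. Two cases remain.

*Both axioms are instances of 21.* Write

$$A=t{:}_j(\varphi\to\psi),\quad\alpha=s{:}_j\varphi,\quad\beta=(t\cdot s){:}_j\psi,$$

and likewise with primes.

Suppose one of the two pairs falls under (R10). Then $t\cdot s$ and $t'\cdot s'$ are impure. If they are equal, (b) gives $(\varphi\to\psi)\approx(\varphi'\to\psi')$ and $\varphi\approx\varphi'$, so $\psi\approx\psi'$ by the induction hypothesis. Thus (R10) relates $\beta$ and $\beta'$.

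Otherwise, since the bodies of $A$ and $A'$ are implications, (a) leaves three possibilities up to symmetry.

- $A=A'$. Then $\varphi=\varphi'$, so $\alpha=\alpha'$ by (a), and $\beta=\beta'$.
- $(A,A')$ falls under (R11), with context $C$. Then $\varphi=\varphi'=p$, so $s=s'$. Now (R12) applies with context $C\cdot s$.
- $(A,A')$ falls under (R13). Then $(\alpha,\alpha')$ falls under (R12), with some context $C$. Now (R11) applies with context $x_b\cdot C$.

*The first axiom is an instance of 22 and the second of 21.* Write

$$A=t{:}_j\varphi,\quad\alpha=t{:}_j\neg\varphi,\quad\beta=\bot,$$

$$A'=t'{:}_k(\varphi'\to\psi'),\quad\alpha'=s'{:}_k\varphi',\quad\beta'=(t'\cdot s'){:}_k\psi'.$$

By (R9), we may assume that $\psi'=q_a$, and must show that $x_a\cdot(t'\cdot s')$ is good. If one of the pairs falls under (R10), this term is impure.

Otherwise, by (a), either $A=A'$, or $(A,A')$ falls under (R11) with $\varphi=Q$ and $\varphi'=p$. Either way $\neg\varphi\ne\varphi'$. Since the body of $\alpha$ is a negation, $(\alpha,\alpha')$ falls under (R14). So $\varphi=Q$, $s'=z$, and $t$ is good.

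As $q\neq q_a$, this excludes $A=A'$. Hence $t=C[u]$ and $t'=C[v]$ for an instruction $(u,v,a)$. If $t$ is impure, so is $t'$. If not, $t$ codes a reachable word. By Lemma 4.2 that word has the form $uX$, and $x_a\cdot(t'\cdot z)=\ulcorner vXa\urcorner$ is good. ∎

**Theorem 4.5 (Undecidability).** *Let $\mathsf{CS}$ include $\mathrm{App}_i(c)\cup\mathrm{Noc}_i(c)$. Suppose that for every constant $d$, the set $\{\varphi\mid d{:}\varphi\in\mathsf{CS}\}$ is included in $\mathsf N$ or has at most one member. Then provability and validity for $\mathsf{JTO}_{\mathsf{CS}}$ are $\Sigma^0_1$-hard. This holds already for formulas $\neg\bigwedge\Gamma$, where $\Gamma$ is an obligation set without temporal or epistemic operators.*

*Proof.* Choose a new variable $y_\pi$ for each $\pi\in\Pi_g$. Let $\Gamma_g$ consist of the boxes $c{:}H_a$, together with $y_\pi{:}\varphi$ and $y_\pi{:}\psi$ for each $\pi=(\varphi,\psi)\in\Pi_g$.

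If $g\to^*_\Theta f$, then $\Gamma_g$ has a conflict by Lemmas 3.3 and 4.3. Otherwise the relation of Lemma 4.4 includes $E_{\Gamma_g}(h)\times E_{\Gamma_g}(h)$ for every head $h$. By Lemma 3.3, $\Gamma_g$ then has no conflict.

By Lemma 3.2 and soundness, $\neg\bigwedge\Gamma_g$ is provable and valid in the first case, and neither in the second. ∎

The countermodels here have one state. So no bound on the number of states can yield a decision procedure.

## 5 Decidability

In this section $\mathsf{CS}=\mathsf B^*$ for a fixed base $\mathsf B$. If $T$ is a reason for both $\varphi$ and $\neg\varphi$, then $T\cdot T$ is a reason for $\bot$. We therefore test for a conflict in two stages: we ask whether $\bot$ has a reason, and if so we compute common reasons.

We say that $Y$ *weakly generates* an assertion if it generates it without the epistemic members of $\mathsf{CS}$. The first lemma is the standard unification argument (cf. [6, 7]).

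**Lemma 5.1.** *It is decidable in polynomial space whether a finite set $Y$ generates, or weakly generates, a given assertion.*

*Proof.* A derivation follows the syntax tree of the term of the assertion. Guess its shape. At each leaf guess a member of $Y$, a member of the finite part of $\mathsf B$, the entry of a reserved constant, or a scheme supplied by a block or by axiom 23. Give the schemes fresh metavariables. The rules then impose a first-order unification problem of polynomial size. ∎

Let $J$ be a finite set of assertions. A set $Y\subseteq J$ is *coherent* if it generates no member of $J\setminus Y$ and, for each agent, the boxes of that agent in $Y$ have no conflict. *Weak coherence* is defined in the same way from weak generation.

**Reasons for $\bot$.** Let $\Delta$ be the set of bodies of an obligation set $\Gamma$. Let $K_0$ be the set of subformulas of $\Delta\cup\{\top\,\mathcal S\,{\ominus}\bot\}$. Let $K$ be the set of subformulas of all $\Box\varphi$ and $\boxminus\varphi$ with $\varphi\in K_0$, and put

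$$D:=K\cup\{\bigcirc\theta,\ominus\theta\mid\theta\in K\}.$$

A formula is *prime* if it is neither $\bot$ nor an implication. It is *local* if it is a Boolean combination of prime members of $D$.

**Lemma 5.2.** *The formula $\bot$ has no reason under $\Gamma$ iff some truth assignment to the prime members of $D$ has these properties:*

1. *It satisfies $\Delta$.*
2. *It satisfies all local instances of axioms 2–16 and 19, of $\varphi\to\neg{\bigcirc}{\ominus}\neg\varphi$, and of $t{:}\varphi\to\varphi$.*
3. *The true assertions form a weakly coherent subset $Y$ of the assertions in $D$.*

*Proof.* The formulas with a reason form the closure under modus ponens of $\Delta$, all axiom instances, all normative members of $\mathsf{CS}$, and all formulas $t{:}\varphi\to\varphi$. All tautologies are present. So $\bot$ has no reason iff some Boolean valuation of all prime formulas satisfies these sets. The restriction of such a valuation has properties 1–3.

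Conversely, we extend an assignment with properties 1–3. Make an assertion true iff $Y$ weakly generates it. By property 3 this agrees with the assignment. Make the remaining atoms false. For $\theta\notin K$, define $\bigcirc\theta$ and $\ominus\theta$ as follows.

- If $\theta=\neg\theta'$, give them the values opposite to those of $\bigcirc\theta'$ and $\ominus\theta'$, respectively.
- If $\theta=\bigcirc\theta'$, make both true.
- If $\theta=\varphi\,\mathcal U\,\psi$, make both false if $\top\,\mathcal U\,\psi$ is a false member of $K$, and both true otherwise. Treat $\mathcal S$ in the same way.
- In all other cases make both false.

Finally, define the $\mathcal U$- and $\mathcal S$-formulas outside $K$ by axioms 7 and 14, by recursion on length.

We check the temporal axioms.

- Axiom 11 is local. Instances of 4, 7, 10 and 14 are local or hold by definition.
- An instance of 2 or 9 is local if $\varphi\to\psi\in K$. Otherwise its first premise is false, or $\psi=\bot$ and its two premises have opposite values.
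- By axiom 4, axiom 15 amounts to $\varphi\to\neg{\bigcirc}{\ominus}\neg\varphi$. An instance of this formula, or of 16, is local or has a true consequent.
- Every $\top\,\mathcal U\,\psi$ outside $K$ is true. So a true $\Box\chi$ has $\chi\in K_0$, and instances of 3 and 5 with true antecedents are local.
- For axiom 6, suppose $\top\,\mathcal U\,\psi$ is false. Then it lies in $K$, and $\psi$ is false by 7. Either the instance is local, or $\bigcirc(\varphi\,\mathcal U\,\psi)$ is false and hence so is $\varphi\,\mathcal U\,\psi$.
- Axioms 8, 12 and 13 are treated like 3, 5 and 6.

Axioms 17, 18 and 20–23 and the normative members of $\mathsf{CS}$ hold by construction and property 3. Axiom 19 holds by induction on weak generation, since the members of $Y$ are covered by property 2. Thus all axiom instances are true.

Lastly, $T{:}\varphi\to\varphi$ holds by induction on $T$. Members of $Y$ are covered by property 2, and the bodies of normative members of $\mathsf{CS}$ have just been shown true. The cases of $\ddagger$ and application follow from the induction hypothesis. ∎

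**Common reasons.** The next lemma is the only place where separation is used.

**Lemma 5.3.** *Let $\mathsf B$ be separated. Given an obligation set $\Gamma$ under which $\bot$ has a reason, one can decide in polynomial space whether $\Gamma$ has a conflict.*

*Proof.* **Step 1: moving assumptions to heads.** Add to $\Gamma$ the boxes of agent $i$ in the finite part of $\mathsf B$. Add also each $k_\varphi{:}\varphi\in\mathsf{CS}$ such that $k_\varphi$ occurs in the term of a member of $\Gamma$. This does not change $E_\Gamma$.

For each subterm $T=h\cdot U_1\cdots U_m$ of the term of a member of $\Gamma$, take an auxiliary atom $n_T$ outside the language, and add

$$h{:}(n_{U_1}\to\cdots\to n_{U_m}\to n_T).$$

Replace each original member $T{:}\varphi$ by $h{:}(n_{U_1}\to\cdots\to n_{U_m}\to\varphi)$. Schemes are still instantiated only in the original language. Let $E$ be the resulting function. Induction on terms shows that $T$ is the only reason for $n_T$, and that $E$ agrees with $E_\Gamma$ on original formulas.

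Let $F_0$ consist of $\bot$ and the subformulas of the bodies of the new assumptions. Let $\mathcal T$ be the set of all normative terms occurring in these assumptions, including subterms.

By separation, for a head $h$ with $|E(h)|\ge2$, the members of $E(h)\setminus F_0$ are instances of a single scheme. This is axiom 21, axiom 22, or, when $h=\ddagger t$, the scheme $t{:}\gamma\to\gamma$.

A *clause* of $h$ is a tuple $(\alpha_1,\dots,\alpha_n;\varphi)$ such that $\alpha_1\to\cdots\to\alpha_n\to\varphi\in E(h)$. It is *given* if this formula belongs to $F_0$. Let $\equiv_0$ be identity. Let $\varphi\equiv_{m+1}\psi$ hold if $\varphi\equiv_m\psi$, or if one head has clauses $(\alpha_1,\dots,\alpha_n;\varphi)$ and $(\alpha'_1,\dots,\alpha'_n;\psi)$ with $\alpha_l\equiv_m\alpha'_l$ for all $l$. Let $\equiv$ be the union of these relations.

If $T$ is a reason for $\bot$, then each original formula $\varphi$ has the reason $k_{\bot\to\varphi}\cdot T$. Premises of clauses are original formulas or atoms $n_U$, so they all have reasons. It follows that $\equiv$ agrees with $\sim_\Gamma$ on original formulas.

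**Step 2: bodies outside $F_0$.** We claim:

> $(*)$ If $t{:}\varphi\equiv_m\chi$ and $\varphi\notin F_0$, then $\chi=t'{:}\varphi$ for some $t'$, and $t{:}\psi\equiv_m t'{:}\psi$ for every original formula $\psi$.

Use induction on $m$. We may assume that $\chi\ne t{:}\varphi$ and that the pair comes from two clauses. The left clause is not given, so it comes from a scheme. Axiom 22 has no box as a conclusion. For the other two schemes, the first premise is a box whose body contains $\varphi$, and so lies outside $F_0$. By the induction hypothesis, the opposite premise has the same body. Hence the right clause is not given either, and it comes from the same scheme.

For the scheme of a head $\ddagger s$, the two conclusions would then be equal. So the scheme is axiom 21, and the premises have the form

$$t_1{:}(\gamma\to\varphi)\equiv_{m-1}t_1'{:}(\gamma\to\varphi),\qquad t_2{:}\gamma\equiv_{m-1}t_2'{:}\gamma.$$

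By the induction hypothesis we may replace $\varphi$ by any $\psi$ in the first pair. This proves $(*)$.

**Step 3: the possible pairs of clauses.** Choose an atom $e\notin F_0$ of the original language, and put

$$F:=F_0\cup\{e\}\cup\{\alpha\to\beta\mid\alpha,\beta\in F_0\}.$$

A formula is *simple* if it belongs to $F$, or is $t{:}\alpha$ with $\alpha\in F$ original. It is *small* if, in the second case, $t\in\mathcal T$. A clause is small if all its entries are small. There are polynomially many small formulas.

Suppose $\varphi\equiv\neg\varphi$. If one of the two clauses is given, then $\varphi\in F_0$. Otherwise they come from the same scheme. For axioms 21 and 22, and for clauses without premises, the conclusions are both boxes, both $\bot$, or both implications with boxes as antecedents. None of these is possible. For clauses of $\ddagger t$ with premises, $(*)$ puts the bodies of the first premises in $F_0$. So in every case $\varphi\in F_0$, and it suffices to compute $\equiv$ on small formulas.

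Now consider clauses that witness $\varphi\equiv_{m+1}\psi$ for distinct simple formulas. Given clauses are small. So are clauses without premises, and clauses of axioms 21 and 22 with one premise, because their conclusions are implications in $F$ unless they are given. The remaining forms are

$$\text{(A) }(t{:}(\gamma\to\beta),\,s{:}\gamma;\ (t\cdot s){:}\beta),\qquad\text{(N) }(t{:}\gamma,\,t{:}\neg\gamma;\ \bot),$$

$$\text{(F) }(t{:}\gamma,\alpha_2,\dots,\alpha_n;\ \beta),\quad\text{where }\gamma=\alpha_2\to\cdots\to\alpha_n\to\beta\text{ and the head is }\ddagger t.$$

By separation and $(*)$, one of the following holds, up to symmetry.

- **(a)** Both clauses are small.
- **(b)** One has form (N) with $\neg\gamma\in F_0$, and the other is given.
- **(c)** Both have form (F), with the same $t$ and with first bodies in $F_0$.
- **(d)** One has form (A) with $\gamma\to\beta\in F_0$, and the other is given or is also of this kind.
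- **(e)** Both have form (A), with conclusions $(t\cdot s){:}\beta$ and $(t'\cdot s'){:}\beta$. Moreover, $t{:}e\equiv_m t'{:}e$, and $s{:}\delta\equiv_m s'{:}\delta$ for some original $\delta\in F$.

To see this, note that two clauses (N) have equal conclusions. A clause (F) opposite a given clause has $\ddagger t\in\mathcal T$, so it is small. A clause (A) with $\gamma\to\beta\notin F_0$ leads to (e), with $\delta=\gamma$ if $\gamma\in F_0$ and $\delta=e$ otherwise.

Conversely, if there is a block for axiom 21, the two relations in (e) imply $(t\cdot s){:}\beta\equiv(t'\cdot s'){:}\beta$ by $(*)$. From now on we regard them as the two premise pairs of case (e).

**Step 4: a Horn system.** Consider the following queries, with $\varphi,\psi$ small and $\alpha,\beta\in F$ original:

- **(I)** $\varphi\equiv\psi$;
- **(II)** there is $t$ such that $t{:}\alpha\equiv\varphi$ and $t{:}\beta\equiv\psi$;
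- **(III)** there is $t$ such that $t{:}\alpha\equiv t{:}\beta$.

Queries (I) with $\varphi=\psi$ and queries (III) with $\alpha=\beta$ are true outright.

Any other true query (I) arises by one of (a)–(e). In (a), (d) and (e), the premise pairs are queries (I), because $\mathcal T$ is closed under subterms. In (b), they amount to one query (II). In (c), they amount to one query (III) and some queries (I).

A query (II) or (III) with a witness in $\mathcal T$ follows from queries (I).

If a query (II) has a witness $t\notin\mathcal T$, then each of its two pairs arises by (d) or (e). Thus $t=t_1\cdot t_2$, and the premises on the right are small. The two first premise pairs form a query (II) with witness $t_1$. The two second premise pairs form one with witness $t_2$. Conversely, the application of any witnesses of these two queries witnesses the original query.

Likewise, a query (III) with $\alpha\ne\beta$ and a witness outside $\mathcal T$ arises by (d), and splits into two queries (III).

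We have described polynomially many sound Horn rules on polynomially many queries. They derive every true query, by induction on the least $m$ for which it holds with $\equiv_m$, treating queries (I) first at each $m$. Their least fixed point is computable in polynomial time. ∎

We say that *(consistency) is valid* if $\neg(t{:}_j\bot)$ is valid for all $t$ and $j$.

**Lemma 5.4.** *Suppose that $\mathsf B$ is separated or that (consistency) is valid for $\mathsf B^*$. Then conflicts and coherence are decidable in polynomial space.*

*Proof.* The empty set has no conflict. For nonempty $\Gamma$, decide whether $\bot$ has a reason by running through the assignments of Lemma 5.2. Property 2 involves polynomially many formulas. Property 3 is checked by Lemma 5.1 and by recursive conflict tests.

The sets in the recursive tests consist of subformulas of the bodies of $\Gamma$. So their nesting depth of boxes is smaller, and at every level they consist of subformulas of the original input. The recursion has linear depth and uses polynomial space at each level.

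If $\bot$ has no reason, there is no conflict. If it has one and $\mathsf B$ is separated, use Lemma 5.3. If it has one and (consistency) is valid, then $\Gamma$ is unsatisfiable, and so has a conflict by Lemma 3.2. The claim about coherence now follows from Lemma 5.1. ∎

**Theorem 5.5 (Decidability).** *Let $\mathsf B$ be a base. If $\mathsf B$ is separated, or if (consistency) is valid for $\mathsf B^*$, then validity for $\mathsf{JTO}_{\mathsf B^*}$ is PSPACE-complete.*

*Proof.* We decide satisfiability of a formula $\chi$. Let $J$ be the set of assertions among its subformulas. Let $\varphi^\flat$ result from $\varphi$ by replacing each outermost assertion $\theta$ with a new atom $p_\theta$. Put

$$\chi':=(\top\,\mathcal U\,\chi^\flat)\wedge\Box\bigwedge_{[t]_j\varphi\in J}(p_{[t]_j\varphi}\to\varphi^\flat).$$

We claim that $\chi$ is satisfiable iff $\chi'$ holds at time $0$ of a temporal model in which every set $Y_n:=\{\theta\in J\mid p_\theta\text{ holds at }n\}$ is coherent.

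From left to right, read the atoms off a run that satisfies $\chi$ at some point. Soundness and Lemma 3.2 give the required properties.

From right to left, take $S=\mathbb N$ and the single run $r(n)=n$. Let $R_j$ be identity, let $R^{\mathcal O}_j$ be empty, and let $\mathcal E(n)$ be the set generated by $Y_n$. By coherence, this is an F-interpreted system and $\mathcal E(n)\cap J=Y_n$. By induction, a subformula $\varphi$ of $\chi$ holds at $(r,n)$ iff $\varphi^\flat$ holds at $n$. The epistemic case uses the second conjunct of $\chi'$.

The models of a linear temporal formula with past operators are accepted by a generalized Büchi automaton whose states are sets of subformulas. Its nonemptiness is decided in polynomial space by guessing an accepting lasso one state at a time [10, 14]. By Lemma 5.4, we can also test each guessed letter for coherence. This gives the upper bound.

If $J$ is empty, coherence is no restriction. Hardness therefore follows from the PSPACE-hardness of linear temporal logic [14]. ∎

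**Corollary 5.6 (Dichotomy).** *Let $\mathsf B$ be a plain base. If it is separated, then validity for $\mathsf{JTO}_{\mathsf B^*}$ is PSPACE-complete. If it is shared, then validity is undecidable and provability is $\Sigma^0_1$-complete.*

*Proof.* A reserved constant justifies at most one formula, and an unreserved constant justifies only members of $\mathsf N$. So Theorems 5.5 and 4.5 apply. Provability is recursively enumerable because $\mathsf B^*$ is decidable. ∎

In particular, the logic of the completed base $\mathrm{App}_i(c)\cup\mathrm{Noc}_i(d)$ has a PSPACE-complete validity problem when $c\neq d$, and an undecidable one when $c=d$.

## 6 Conflicting obligations

In this section we ask which specifications preserve the intended difference between (no conflicts) and (consistency). Call $\mathsf{CS}$ *tolerant* if $\{x{:}p,\ y{:}\neg p\}$ is satisfiable, where $x$ and $y$ are distinct variables. This set generates $(y\cdot x){:}\bot$, so (consistency) is not valid for a tolerant specification.

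**Theorem 6.1.** *The completion of every plain base is tolerant.*

*Proof.* Take the relation of Lemma 4.4 for any $g$ that does not rewrite to $f$. Apply Lemmas 3.3 and 3.2 to $\{x{:}p,\ y{:}\neg p\}$. ∎

So both sides of the dichotomy admit conflicting obligations. Tolerance is easily lost, however. Add to a base the boxes $d{:}_j(\bot\to\bot)$ and $d{:}_j(\bot\to\neg\bot)$ for each agent $j$. Then $t{:}_j\bot$ produces a conflict at $d\cdot t$, so (consistency) is provable. By Theorem 5.5, validity for the new completion is PSPACE-complete, even if the base is shared.

The same observation explains why we use private constants. An axiomatically appropriate specification that is closed under substitution justifies all formulas $\bot\to\varphi$ by one constant, and so it is never tolerant.

Finally, there is no effective test for tolerance.

**Theorem 6.2.** *Given a base $\mathsf B$ that extends $\mathrm{App}_i(c)\cup\mathrm{Noc}_i(c)$ by finitely many justified tautologies, it is undecidable whether $\mathsf B^*$ is tolerant. It is also undecidable whether $\mathsf{JTO}_{\mathsf B^*}$ proves (consistency) for agent $i$.*

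*Proof.* Choose a new unreserved constant $d_\pi$ for each $\pi\in\Pi_g$. Let $\mathsf B_g$ consist of the two blocks, the boxes $c{:}H_a$, and the boxes

$$d_\pi{:}(\bot\to\varphi),\qquad d_\pi{:}(\bot\to\psi)\qquad\text{for }\pi=(\varphi,\psi)\in\Pi_g.$$

All the added bodies are tautologies.

Suppose $g\to^*_\Theta f$. Under $\{t{:}\bot\}$, the term $d_\pi\cdot t$ is a common reason for the two formulas of $\pi$. By Lemma 4.3 this set has a conflict. Hence $\neg(t{:}\bot)$ is provable for every $t$, and $\mathsf B_g^*$ is not tolerant.

Otherwise, Lemmas 4.4 and 3.3 show that $\{x{:}p,\ y{:}\neg p\}$ has no conflict. Then $\mathsf B_g^*$ is tolerant, and $\neg((y\cdot x){:}\bot)$ is unprovable by soundness. ∎

Our results have two limits. The lower bounds use (no conflicts) in the implicational form of [5]. Reasons are sensitive to syntax, so we do not claim them for the conjunctive form used in [3]. The upper bound covers specifications in which only axioms 21 and 22 are justified uniformly. Theorem 4.5 also allows uniform reasons for axiom 23 and for iterated prefixes, but we have not determined the decidable cases in that larger class.
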